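# Simulation-Based Optimization with a Forgetting Factor Can Cycle on Almost Every Ergodic Markov Decision Process with at Least Three Actions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the on-line policy gradient algorithm whose eligibility trace is multiplied by a forgetting factor $\alpha$ at each step and is never reset. Consider any finite Markov Decision Process with at least three actions, which is ergodic under every policy and in which the actions affect the transitions. Let the rewards lie outside a finite union of hyperplanes. For every $\alpha\in(0,1)$, any strictly positive policy can be reached from any other along a path on which the mean gradient estimate always reports strict improvement. There is also a smooth reparametrization of the tabular softmax, depending on $\alpha$, under which the average reward oscillates forever between nearly its best and nearly its worst value, with high probability for small diminishing stepsizes. The condition number needed for this is of order exactly $1/(1-\alpha)$ as $\alpha\uparrow1$. Below that order, the average reward converges and its gradient tends to zero, with probability 1. Finally, for all but finitely many $\alpha$, two linear features and a fixed offset suffice to produce an attracting cycle.

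## 1 Introduction

Likelihood ratio methods optimize a parametrized policy on the basis of a single sample path. Marbach and Tsitsiklis [MT01] proved that, for such a method, the average reward converges and its gradient tends to zero. Their estimates become noisy when regenerative cycles are long. They therefore also proposed to multiply the eligibility trace by a forgetting factor $\alpha<1$, on the grounds that a gradient method should tolerate a small bias. This modification was much faster in their experiments, and they called for further analysis of it.

Similar methods appear in [JSJ95, KMK97, BB01]. Without resets of the trace, the mean update combines *discounted* action values with *undiscounted* state frequencies. Much of current practice uses the same combination [Tho14, NT20]. It is therefore important to know whether this update optimizes anything. The available results are of three kinds.

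(a) *Bounds on the bias.* The bias is of order $1-\alpha$, with a constant related to the mixing time [BB01, Kak01, MT03]. For a fixed and sufficiently smooth parametrization, and for iterates that stay in a compact set, Tadić and Doucet [TD17] bound the asymptotic oscillation of the average reward by a constant times a power of $1-\alpha$. The constant depends on the parametrization.

(b) *Lookup tables.* When each state has its own parameters, the state weights matter little. Exact updates converge to a discount optimal policy as long as no state is neglected [LT21].

(c) *Counterexamples.* The closest work is by Nota and Thomas [NT20]. They give an episodic example in which the update is not a gradient, and an example with a restricted policy class in which it leads to the worst policy in the class. Limit cycles are also known for policy gradient methods in games, where the players have no common objective; see, e.g., [LQG26].

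These results are consistent with a reassuring picture, in which failure requires a specially designed process or a poor class of policies. They also leave room for a hidden objective, since a vector field that is not a gradient may still be a positive multiple of one.

We show that this picture is incorrect. Our results concern the algorithm without resets. They hold for *every* ergodic, action-dependent transition law with at least three actions, and for all rewards outside a finite union of hyperplanes.

1. There is no hidden objective. For every $\alpha\in(0,1)$, every path of strictly positive policies can be approximated by one along which the mean estimate reports strict improvement (Proposition 1).

2. Representing all policies does not help. A smooth change of the tabular softmax parameters, which moves each point by an arbitrarily small amount, creates an attracting cycle near any prescribed loop. With small stepsizes, the algorithm follows that cycle forever, with high probability (Proposition 2).

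3. The safe range of condition numbers has order exactly $1/(1-\alpha)$. Well below this order, the convergence conclusion of [MT01] holds with no residual error (Proposition 3). At a large enough multiple of it, the oscillation can span almost the entire range of the average reward.

4. For all but finitely many $\alpha$, an attracting cycle also exists for a softmax policy with two linear features and an offset (Proposition 4).

The underlying geometric principle is classical: a differential form that has no integrating factor imposes no local restriction on which points can be reached. It goes back to Carathéodory [Car09] and Chow [Cho39], and appears in economics in the theory of Ville cycles [HR79]. Our task is to establish this lack of integrability for Markov Decision Processes, to make it global and uniform as $\alpha\uparrow1$, and to convert it into stable behavior of the algorithm.

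Section 2 contains the framework and the basic calculation. Section 3 deals with improving paths, Section 4 with parametrizations that represent every policy, and Section 5 with linear features. Section 6 concludes. The longer proofs are in the appendices.

## 2 Markov Decision Processes and the Forgetting Factor

Let $S=\{1,\ldots,N\}$ be the state space and $U=\{1,\ldots,M\}$ the action space. Action $u$ at state $i$ yields the reward $g_i(u)$, and the next state has distribution $p_i(u)\in\Re^N$.

**Assumption 1** *We have $M\ge3$. Every pure policy results in an irreducible and aperiodic Markov chain. For at least one state $i$, the vector $p_i(u)$ depends on $u$.*

A policy $\mu$ chooses $u$ at state $i$ with probability $\mu_u(i)$. We denote the compact set of all policies by $\mathcal M$. Every $\mu\in\mathcal M$ has an irreducible and aperiodic transition matrix $P$, a positive steady-state distribution $\pi$, an expected reward vector $g^\mu$, and an average reward $\lambda=\pi^Tg^\mu$. The extreme values of $\lambda$ are $\lambda_{\min}$ and $\lambda_{\max}$. We write $e$ for the all-one vector.

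**Assumption 2**

*(a) There exist a state $i_\circ$ and a set $U_\circ$ of three actions such that the points $(g_{i_\circ}(u),p_{i_\circ}(u))$, $u\in U_\circ$, are not collinear.*

*(b) Let $J\subset S$ be nonempty. Suppose that there is some $y\in\Re^N$ such that, for every $j\in J$, the quantity $g_j(u)+p_j(u)^Ty$ does not depend on $u$. Then, the vectors $p_j(u)-p_j(M)$, for $j\in J$ and $u<M$, are linearly independent.*

*(c) Distinct pure policies have distinct average rewards.*

**Lemma 1** *For any transition law that satisfies Assumption 1, Assumption 2 holds for all rewards outside a finite union of hyperplanes in $\Re^{NM}$.*

**Proof:** Choose a state and three actions over which some transition probability is not constant. Collinearity then imposes a nontrivial linear equation on the three rewards. For (b), if the vectors associated with $J$ are dependent, the existence of $y$ imposes a nontrivial linear equation on the rewards. For (c), since $\pi>0$, the average rewards of distinct pure policies are distinct linear functions of the rewards. □

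Assumptions 1 and 2 are in force throughout. Neither of them involves $\alpha$.

### 2.1 The Algorithm

Let $n=N(M-1)$, and note that $n\ge4$. We identify the strictly positive policies with the points $x\in\Re^n$, through

$$\mu_u(i)=\frac{\exp(x_{iu})}{\sum_{u'}\exp(x_{iu'})},\qquad x_{iM}=0.$$

A *parametrization* is a smooth map $\Phi:\Re^K\to\Re^n$ with bounded first and second derivatives. We write $\mu_u(i,\theta)$ and $\lambda(\theta)$ for the policy $x=\Phi(\theta)$ and its average reward. The identity map is the tabular softmax.

The *condition number* $\kappa(\Phi)$ is the supremum, over $\theta$, of the ratio between the largest and the $n$th singular value of the Jacobian $D\Phi(\theta)$. It is infinite if the rank is less than $n$ somewhere.

At time $k$, the algorithm draws $u_k$ according to $\mu_u(i_k,\theta_k)$ and sets

$$
\begin{aligned}
z_k&=\alpha z_{k-1}+\nabla\log\mu_{u_k}(i_k,\theta_k),\\
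\theta_{k+1}&=\theta_k+\gamma_k\big(g_{i_k}(u_k)-\tilde\lambda_k\big)z_k,\\
\tilde\lambda_{k+1}&=\tilde\lambda_k+\eta\gamma_k\big(g_{i_k}(u_k)-\tilde\lambda_k\big).
\end{aligned}\tag{1}
$$

Here $\alpha\in(0,1)$, $\eta>0$, $z_{-1}=0$, and $|\tilde\lambda_0|\le\max_{i,u}|g_i(u)|$. This is the method of Sections 5 and 6 of [MT01], except that, as in [BB01], the trace is not reset at a recurrent state.

**Assumption 3** *The stepsizes are positive and nonincreasing, with $\eta\gamma_0\le1$, $\sum_k\gamma_k=\infty$, and $\bar\gamma=(\sum_k\gamma_k^2)^{1/2}<\infty$.*

For example, $\gamma_k=1/(k+k_0)$ makes $\bar\gamma$ as small as desired when $k_0$ is large.

### 2.2 The Mean Update Direction

For $\alpha\in(0,1]$, define

$$v=\sum_{k=0}^\infty\alpha^kP^k(g^\mu-\lambda e),\qquad q_{iu}=g_i(u)+\alpha\,p_i(u)^Tv,\qquad A_{iu}=q_{iu}-\sum_{u'}\mu_{u'}(i)q_{iu'}.$$

For $\alpha<1$, the vector $v$ differs from the discounted value function by a multiple of $e$, and $A_{iu}$ is the usual discounted advantage. We have $v=(I-\alpha P+\alpha e\pi^T)^{-1}(g^\mu-\lambda e)$. Thus, all of these functions are rational in $(\alpha,\mu)$, and smooth on a neighborhood of $[0,1]\times\mathcal M$ in its affine hull.

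It is convenient to describe the update by the differential form

$$\omega=\sum_{i\in S}\omega_i,\qquad \omega_i=\pi_i\sum_{u\in U}q_{iu}\,d\mu_u(i).\tag{2}$$

The number $\omega(\xi)$ is the rate of improvement that the estimator reports, on average, for a change of policy in the direction $\xi$. In the coordinates $x$, we identify forms with vectors and use the Euclidean norm. For constant directions $\xi,\zeta$, the exterior derivative is $d\omega(\xi,\zeta)=\partial_\xi\omega(\zeta)-\partial_\zeta\omega(\xi)$.

The differential equation associated with (1) is

$$\dot\theta=F(\theta),\qquad F(\theta)=D\Phi(\theta)^T\omega(\Phi(\theta)),\tag{3}$$

as we verify in Lemma 5.

Differentiating the relation $v_i=\sum_u\mu_u(i)q_{iu}-\lambda$, we obtain

$$\big[(I-\alpha P)\,dv\big]_i=\omega_i/\pi_i-d\lambda.\tag{4}$$

Averaging with respect to $\pi$ yields a form of the bias formula of [BB01, Kak01]:

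$$\omega=d\lambda+(1-\alpha)\sigma,\qquad\text{where }\sigma=\pi^Tdv.\tag{5}$$

If the actions did not affect the transitions, $\pi$ would be constant. Since $\pi^Tv=0$, we would then have $\omega=d\lambda$. The last part of Assumption 1 is therefore necessary for our negative results.

Let $Z=\{c\in\Re^N\mid e^Tc=0\}$. For every $\alpha\in(0,1]$, the matrix $I-\alpha P^T$ maps $Z$ bijectively onto itself. Let $R$ be the inverse of this map. By Eq. (4),

$$c^Tdv=\sum_{j\in S}\frac{(Rc)_j}{\pi_j}\,\omega_j,\qquad c\in Z.\tag{6}$$

The next lemma is the source of all of our negative results.

**Lemma 2** *For every $\alpha\in(0,1]$ and $\mu\in\mathcal M$, there exist a direction $\xi$, which involves only the actions in $U_\circ$ at state $i_\circ$, and numbers $\beta_1,\ldots,\beta_N$, not all equal, such that*

$$\omega(\xi)=0,\qquad d\sigma(\xi,\cdot)=\sum_{j\in S}\beta_j\omega_j.$$

**Proof:** Choose a nonzero vector $(\xi_u)_{u\in U_\circ}$ with $\sum_u\xi_u=0$ and $\sum_u\xi_uq_{i_\circ u}=0$. Then $\omega_j(\xi)=0$ for every $j$. The vector $b=\sum_u\xi_up_{i_\circ}(u)$ is nonzero. Otherwise, we would also have $\sum_u\xi_ug_{i_\circ}(u)=0$, contrary to Assumption 2(a).

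By the balance equations, $c=d\pi(\xi)\in Z$ satisfies $(I-P^T)c=\pi_{i_\circ}b$, so that $c\ne0$. For any direction $\zeta$,

$$d\sigma(\xi,\zeta)=c^Tdv(\zeta)-d\pi(\zeta)^Tdv(\xi).$$

The last term vanishes by Eq. (6), because $d\pi(\zeta)\in Z$ and every $\omega_j(\xi)$ is zero. Applying Eq. (6) to the first term gives the desired formula, with $\beta_j=(Rc)_j/\pi_j$. These numbers are not all zero and satisfy $\sum_j\pi_j\beta_j=0$. Hence, they are not all equal. □

We call a point *regular* if every $\omega_j$ is nonzero there. The $\omega_j$ involve disjoint sets of variables, so they are linearly independent at a regular point. By Lemma 2, $d\sigma(\xi,\cdot)$ is then not a multiple of $\omega$. Thus, at every regular point there exist directions $\xi,\zeta$ with

$$\omega(\xi)=\omega(\zeta)=0,\qquad d\sigma(\xi,\zeta)=2.\tag{7}$$

The remaining points are too few to form a barrier.

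**Lemma 3** *For every $\alpha\in(0,1]$, the form $\omega$ vanishes nowhere on $\Re^n$. The set of nonregular points is closed and is covered by countably many submanifolds of codimension 2.*

**Proof:** Closedness is clear. Let $J(x)=\{j\mid\omega_j=0\text{ at }x\}$, and consider a point at which $J(x)=J$ is nonempty. The functions $q_{ju}-q_{jM}$, for $j\in J$ and $u<M$, vanish there. By Assumption 2(b), with $y=\alpha v$, the vectors $c_{ju}=p_j(u)-p_j(M)\in Z$ are independent. Since $\dim Z=N-1$, we cannot have $J=S$, and so $\omega\ne0$.

The differentials of these functions are $\alpha c_{ju}^Tdv$. By Eq. (6), the kernel of the map $c\mapsto c^Tdv$ on $Z$ consists of those $c$ for which $Rc$ is supported on $J$. It has dimension $|J|-1$. The differentials therefore span a space of dimension at least

$$|J|(M-1)-(|J|-1)\ge2.$$

Hence, the set $\{x\mid J(x)=J\}$ is locally contained in a submanifold of codimension 2. Countably many such neighborhoods cover it. □

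## 3 Paths of Apparent Improvement

A piecewise smooth path $x(t)$ is called *ascending, with margin $c>0$,* if $\omega(\dot x)\ge c\|\dot x\|>0$ on each of its pieces. If $\omega$ were a positive multiple of the gradient of some function, that function would increase along every ascending path. The following result is proved in Appendix A.

**Proposition 1** *Let Assumptions 1 and 2 hold. Let $\Gamma:[0,1]\to\Re^n$ be continuous and let $\epsilon>0$. For every $\alpha\in(0,1)$, there exists an ascending path with the same endpoints as $\Gamma$, such that $\|x(t)-\Gamma(t)\|\le\epsilon$ for all $t$. For $\alpha\in[1/2,1)$, the margin can be taken to be $c(1-\alpha)$, where $c>0$ does not depend on $\alpha$.*

This has a consequence for methods that improve a surrogate objective, in the manner of [KL02, SLM15]. With exact discounted advantages and states drawn from the steady state, the surrogate improvement from $\mu$ to $\mu'$ is

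$$L(\mu,\mu')=\sum_i\pi_i(\mu)\sum_u\mu'_u(i)A_{iu}(\mu).$$

**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$ and $\epsilon>0$. Any strictly positive policy can be joined to any other by a finite sequence of policies with $\|\mu^{l+1}-\mu^l\|\le\epsilon$ and $L(\mu^l,\mu^{l+1})>0$ for all $l$. Hence, a function of the strictly positive policies that never decreases under such steps is constant.*

**Proof:** $L(\mu,\mu')$ is the value of $\omega$, at $\mu$, on the direction $\mu'-\mu$. It suffices to subdivide finely each smooth piece of an ascending path. □

The improvement guarantees in [KL02, SLM15] use discounted state frequencies. Corollary 1 shows that, with steady-state frequencies, small steps and a positive surrogate do not imply even an approximate guarantee on the final policy.

### 3.1 A Heuristic Argument

Let $V=v+\lambda e/(1-\alpha)$ be the discounted value function. Equation (5) can be written as

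$$\omega=(1-\alpha)\,\pi^TdV.$$

We can think of $V$ as a bundle of goods and of $\pi$ as a vector of prices. The estimator approves any exchange that is profitable at the current prices.

With three actions, a policy can be changed so that $V$ stays fixed while $\pi$ moves. This is the direction $\xi$ in Lemma 2, and the estimator is indifferent to it. We can therefore exchange value at one state for value at another, move the prices, and exchange back at a worse rate. Each round loses an amount of order $1-\alpha$, even though it can be arranged to look slightly profitable at every instant. Enough rounds will accumulate any desired loss.

Under the tabular softmax, such exchanges never occur. Along the solutions of Eq. (3), every $\omega_i(\dot x)$ is nonnegative, and so every component of $V$ is nondecreasing. This protection comes from the separation of the parameters by state, and not from the richness of the policy class.

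## 4 Parametrizations that Represent Every Policy

We now show that the algorithm itself can follow such paths. Our main result is proved in Appendix B.

**Proposition 2** *Let Assumptions 1–3 hold. Let $\theta_0\in\Re^n$, let $\Gamma$ be a continuous loop through $\theta_0$, and let $\epsilon>0$. For every $\alpha\in(0,1)$, there exists a smooth diffeomorphism $\Phi$ of $\Re^n$ with the following properties.*

*(a) $\Phi$ is the identity outside a compact set, and $\|\Phi(\theta)-\theta\|\le\epsilon$ for all $\theta$.*

*(b) Equation (3) has an asymptotically stable, nonconstant periodic orbit $\mathcal O$ through $\theta_0$. The orbit is fixed pointwise by $\Phi$, and lies within Hausdorff distance $\epsilon$ of $\Gamma$.*

*(c) With probability at least $1-C_1\bar\gamma$, the set of limit points of the sequence $\theta_k$ generated by (1) is equal to $\mathcal O$. The constant $C_1$ does not depend on the stepsizes.*

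*(d) For $\alpha\in[1/2,1)$, we have $\kappa(\Phi)\le C_2/(1-\alpha)$, where $C_2$ does not depend on $\alpha$.*

Let $\Gamma$ pass through a nearly optimal policy and a nearly worst one. For any given $\epsilon'>0$, we then obtain a parametrization for which, on the event in part (c),

$$\limsup_{k\to\infty}\lambda(\theta_k)\ge\lambda_{\max}-\epsilon',\qquad\liminf_{k\to\infty}\lambda(\theta_k)\le\lambda_{\min}+\epsilon'.\tag{8}$$

This happens however close $\alpha$ is to 1 and however fast the chain mixes. The parametrization represents each strictly positive policy exactly once. It also satisfies the hypotheses of Proposition 3 of [MT01], so the average reward converges under the regenerative algorithm without forgetting.

The next result, proved in Appendix C, shows that the order in part (d) cannot be improved.

**Proposition 3** *Let Assumptions 1–3 hold. There exists $c_0>0$, depending only on the Markov Decision Process, with the following property. For every $\alpha\in(0,1)$, every $K\ge n$, and every parametrization with $\kappa(\Phi)\le c_0/(1-\alpha)$, the sequence $\lambda(\theta_k)$ converges and*

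$$\lim_{k\to\infty}\nabla\lambda(\theta_k)=0,$$

*with probability 1, from every initial condition.*

Thus, for a fixed process and large $\kappa$, a memory length $1/(1-\alpha)$ of order $\kappa$ is necessary and sufficient for the average reward to converge under all parametrizations with condition number at most $\kappa$. No choice of $\alpha$ based on the mixing time alone provides this guarantee. Proposition 2 also shows that oscillation bounds of the type in [TD17] cannot be uniform over parametrizations.

## 5 Policies with Linear Features

The map in Proposition 2 is nonlinear. If we ask only for a failure of convergence, an affine map is enough. The following result is proved in Appendix D.

**Proposition 4** *Let Assumptions 1–3 hold. For all but finitely many $\alpha\in(0,1)$, there exists an injective affine map $\Phi:\Re^2\to\Re^n$ for which Eq. (3) has an asymptotically stable, nonconstant periodic orbit $\mathcal O$. For $\theta_0$ in a neighborhood of $\mathcal O$, the set of limit points of $\theta_k$ is equal to $\mathcal O$ with probability at least $1-C\bar\gamma$, where $C$ does not depend on the stepsizes. On this event, the policies do not converge.*

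The proof chooses two features so that Eq. (3), after rescaling, is a small perturbation of the van der Pol oscillator. The resulting cycle is small, and we make no claim such as (8) for it.

## 6 Conclusions

For almost every ergodic Markov Decision Process with at least three actions, the forgetting factor leaves no objective that is respected by all apparent improvements. The algorithm can then alternate between nearly optimal and nearly worst policies, even when every strictly positive policy is representable. This is prevented when the product of $1-\alpha$ and the condition number is small.

Our counterexamples use parametrizations that are constructed from the process and from $\alpha$, and they may require very small stepsizes. We have not shown that a typical neural network behaves in this way. Three other cases remain open: processes with two actions, the version of [MT01] that both forgets and resets the trace, and the existence of cycles under invertible linear maps $\Phi$.

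## A Proof of Proposition 1

We write $\delta=1-\alpha$. We start with a version of Carathéodory's local argument that remains uniform as $\delta\to0$.

**Lemma 4** *Let $x_0$ be regular for some $\alpha_0\in(0,1]$, and let $O$ be a neighborhood of $x_0$. There exist a neighborhood $O'$ of $x_0$ and a constant $c>0$ with the following property. For all $\alpha<1$ close enough to $\alpha_0$, any point of $O'$ can be joined to any other by an ascending path in $O$ with margin $c\delta$.*

**Proof:** Take $\xi,\zeta$ as in Eq. (7), at $(\alpha_0,x_0)$. Choose affine functions $y=(y_1,\ldots,y_{n-1})$, vanishing at $x_0$, whose differentials are coordinates on the kernel of $\omega$ at $(\alpha_0,x_0)$, with $\xi,\zeta$ as the first two basis vectors. For each $\alpha$, let $\sigma_0$ be the constant form that equals $\sigma$ at $x_0$, and let

$$h(x)=\lambda(x)-\lambda(x_0)+\delta\,\sigma_0(x-x_0).$$

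By Eq. (5), $dh=\omega$ at $x_0$. For $\alpha$ near $\alpha_0$, the pair $(h,y)$ is therefore a coordinate system on a fixed neighborhood of $x_0$, and it depends smoothly on $\alpha$.

Write $\sigma-\sigma_0=b_0\,dh+b^Tdy$, where $b_0$ and $b$ vanish at the origin. With $B=b/(1+\delta b_0)$, we have

$$\omega=(1+\delta b_0)\big(dh+\delta B(h,y)^Tdy\big).$$

At the origin, and for $\alpha=\alpha_0$, we have $\partial B_2/\partial y_1-\partial B_1/\partial y_2=d\sigma(\xi,\zeta)=2$. Thus, for small $r>0$ and $\alpha$ near $\alpha_0$, the box $\{|h|\le2r,\ \|y\|\le2r\}$ lies in $O$, and on it

$$1+\delta b_0\ge\tfrac12,\qquad\|B\|\le Cr,\qquad\frac{\partial B_2}{\partial y_1}-\frac{\partial B_1}{\partial y_2}\ge1.$$

In this proof, the constants $C$ do not depend on $\alpha$ or $r$.

Given a unit speed curve $y(t)$, we define its *lift* by solving

$$\dot h=\delta\big(r^2-B(h,y)^T\dot y\big).$$

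The lift has bounded speed and satisfies $\omega(\dot x)\ge\delta r^2/2$. If $y(t)$ has length at most $2\pi r$ and stays in $\{\|y\|\le2r\}$, and if $|h|\le r$ initially, then $h$ varies by at most $Cr^2$. We take $r$ small enough that this is less than $r/4$.

Consider the counterclockwise circle of radius $r$ that starts at $y=0$ and lies in the $(y_1,y_2)$ plane. Lift it from a height $h_0\in[-r,r]$. Replacing $h$ by $h_0$ in the integral of $B^T\dot y$ causes an error of at most $Cr^3$. By Green's theorem, the net change of $h$ is at most

$$\delta\big(2\pi r^3-\pi r^2+Cr^3\big)\le-\delta r^2,$$

provided that $r$ is small. We now fix such an $r$.

Consider two points $(h,y)$ and $(h',y')$ of the box $\{|h|<r/2,\ \|y\|<r/2\}$. We join them in four stages.

1. Lift the segment from $y$ to $0$.
2. Lift the circle repeatedly, until the height at the end of a turn is below $-3r/4$. It is then still above $-r$.
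3. Lift the segment from $0$ to $y'$. The height is now below $-r/2$.
4. Increase the height to $h'$, keeping $y'$ fixed. Here, $\omega(\dot x)\ge\dot h/2$.

Each stage has margin at least a constant times $\delta$. Finally, let $O'$ be a fixed neighborhood of $x_0$ that is contained in the last box for all $\alpha$ near $\alpha_0$. □

We now prove Proposition 1. Fix $\alpha_0\in(0,1]$. By Lemma 3, the regular points form an open dense set. Furthermore, two regular points of an open ball can be joined inside the ball by two segments that consist of regular points. Indeed, the lines that pass through one of the two points and meet the nonregular set cover a set of measure zero, so almost every intermediate point will do.

Since $\omega\ne0$, there is an arbitrarily short ascending segment from $\Gamma(0)$ to a regular point, and another from a regular point to $\Gamma(1)$. Their margins stay bounded away from zero for $\alpha$ near $\alpha_0$. By the preceding paragraph, we can join these two regular points by a path of regular points that is as close to $\Gamma$ as desired.

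Cover that path by finitely many of the sets $O'$ of Lemma 4, using sets $O$ of small diameter. Subdivide it so that each piece lies in one $O'$, and replace each piece by an ascending path. With a suitable time parametrization, the resulting path is within $\epsilon$ of $\Gamma$. Its margin is at least $c\delta$, for a single $c>0$ and all $\alpha<1$ near $\alpha_0$.

This proves the first assertion. The second follows from the compactness of $[1/2,1]$. □

## B Proof of Proposition 2

### B.1 Preliminaries

We first relate the algorithm to Eq. (3). The techniques are standard [BMP90, Ben99]. We include the proofs because the iterates are not assumed to be bounded.

**Lemma 5** *Fix $\alpha$, $\eta$, and a parametrization. Let $\phi:\Re^K\to\Re$ be smooth, with bounded first and second derivatives, and let*

$$\mathcal E_m=\phi(\theta_m)-\phi(\theta_0)-\sum_{k<m}\gamma_k\nabla\phi(\theta_k)^TF(\theta_k).$$

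*Then $\mathcal E_m$ converges with probability 1, and $E[\sup_m|\mathcal E_m|]\le C(\bar\gamma+\bar\gamma^2)$, where $C$ does not depend on the stepsizes or the initial condition.*

**Proof:** The sequences $z_k$ and $\tilde\lambda_k$ are bounded by deterministic constants. Hence, $r_k=(\theta_k,\tilde\lambda_k)$ satisfies $\|r_{k+1}-r_k\|\le C\gamma_k$.

For $r=(\theta,\tilde\lambda)$, let

$$W=(I-\alpha P)^{-1}(g^\mu-\tilde\lambda e),\qquad f_i=\sum_u\nabla\mu_u(i,\theta)\,q_{iu},\qquad \hat f_i=\sum_{k\ge0}\sum_j[P^k]_{ij}(f_j-F).$$

Since $F=\sum_i\pi_if_i$, the last series converges, and $\hat f_i=f_i-F+\sum_jP_{ij}\hat f_j$. Define

$$H(r;i,z)=\alpha W_iz+\hat f_i.$$

On the relevant range of $z$ and $\tilde\lambda$, this function is bounded, and Lipschitz in $r$.

Let $Y_k=(g_{i_k}(u_k)-\tilde\lambda_k)z_k$. We condition on the history $\mathcal F_k$ before $u_k$ is drawn, and write $i=i_k$. Because $W-v$ is a multiple of $e$ and $\sum_u\nabla\mu_u(i,\theta)=0$, we obtain

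$$
\begin{aligned}
E[Y_k+H(r_k;i_{k+1},z_k)\mid\mathcal F_k]
&=\alpha\big(g^\mu_i-\tilde\lambda_k+\alpha(PW)_i\big)z_{k-1}+f_i+\sum_jP_{ij}\hat f_j\\
&=H(r_k;i,z_{k-1})+F(\theta_k).
\end{aligned}
$$

Therefore,

$$Y_k-F(\theta_k)=D_k+H(r_k;i_k,z_{k-1})-H(r_k;i_{k+1},z_k),$$

where the $D_k$ are bounded martingale differences.

By Taylor's theorem, $\mathcal E_m$ is the sum over $k<m$ of $\gamma_k\nabla\phi(\theta_k)^T(Y_k-F(\theta_k))$ and of remainders bounded by $C\gamma_k^2$. The $D_k$ contribute a martingale with second moment at most $C\bar\gamma^2$. It converges, and Doob's inequality bounds its expected supremum by $C\bar\gamma$.

We sum the terms involving $H$ by parts. This leaves a fixed initial term bounded by $C\gamma_0$, a final term bounded by $C\gamma_{m-1}$, and a series whose terms are bounded by $C(\gamma_{k-1}-\gamma_k+\gamma_{k-1}^2)$. Since $\gamma_0\le\bar\gamma$, the result follows. □

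**Lemma 6** *Let $\mathcal O$ be an asymptotically stable periodic orbit of Eq. (3). For $\theta_0$ in a neighborhood of $\mathcal O$, the set of limit points of $\theta_k$ is equal to $\mathcal O$ with probability at least $1-C\bar\gamma$.*

**Proof:** By the converse Lyapunov theorem [Wil69], there is a smooth, proper, nonnegative function on the domain of attraction that vanishes exactly on $\mathcal O$ and has a negative derivative along $F$ elsewhere. We flatten it smoothly above the level 3 and extend it by a constant larger than 3. This yields a function $\phi$ to which Lemma 5 applies.

Suppose that $\phi(\theta_0)\le1$. With probability at least $1-C\bar\gamma$, the sequence $\mathcal E_m$ converges and $\sup_m|\mathcal E_m|\le1$. On this event, induction gives $\phi(\theta_m)\le2$ for all $m$. The sequence $\phi(\theta_m)-\mathcal E_m$ is then nonincreasing, so $\phi(\theta_m)$ converges. The limit must be zero, because $\sum_k\gamma_k=\infty$. Thus, $\theta_k$ approaches $\mathcal O$.

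We next apply Lemma 5 to the coordinate functions. It shows that $\theta_k$ follows the Euler scheme for Eq. (3), up to errors that form a convergent series. By Gronwall's inequality, the iterates asymptotically track solutions of Eq. (3) over time intervals of any fixed length. Their limit set is therefore a nonempty invariant subset of $\mathcal O$, and must be all of $\mathcal O$. □

### B.2 Construction of the Parametrization

Apply Proposition 1 to $\Gamma$, with tolerance $\epsilon/2$. Parametrize the resulting loop by arc length, and convolve it with a narrow smooth kernel. Since $\omega(\dot x)$ is linear in $\dot x$, we obtain a smooth ascending loop with at least half of the original margin.

Since $n\ge3$, an arbitrarily small $C^1$ perturbation makes this loop embedded [Hir76, Ch. 2]. A small translation makes it pass through $\theta_0$ again. These changes can be made small enough to preserve a quarter of the original margin and the tolerance $\epsilon$.

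Call the resulting curve $\mathcal O$, and let $\bar x(s)$ be its parametrization by arc length. The form $\omega$ is bounded uniformly in $\alpha$. Hence, there exists $\tau\in(0,1]$ such that

$$w(s):=\omega(\bar x'(s))\ge\tau\|\omega(\bar x(s))\|>0,$$

and we can take $\tau\ge c(1-\alpha)$ for $\alpha\ge1/2$.

The normal bundle of a closed curve in $\Re^n$ is trivial. Let $E(s)$ be a periodic orthonormal frame for it, and use the coordinates $(s,y)\mapsto\bar x(s)+E(s)y$ on a thin tube around $\mathcal O$. In these coordinates, the Euclidean metric is $I+O(\|y\|)$, and

$$\omega=\big(w(s)+O(\|y\|)\big)ds+\big(b(s)+O(\|y\|)\big)^Tdy,\qquad\|b(s)\|\le w(s)/\tau.$$

Let $a(s)=\tau b(s)/w(s)$, so that $\|a(s)\|\le1$.

Fix a smooth function $\chi:\Re^{n-1}\to[0,1]$ that equals 1 for $\|y\|\le1/2$ and 0 for $\|y\|\ge1$. Let $\psi$ be a smooth function with $0\le\psi'\le2$, equal to $\tau$ on $[0,1]$ and to 1 on $[2,\infty)$. For a large constant $L$ and a small $r\le1/L$, define

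$$\Phi(s,y)=\Big(s-\chi(y/r)\big(a(s)^Ty+\tfrac L2\|y\|^2\big),\ \ \psi(\|y\|/r)\,y\Big).\tag{9}$$

This is the identity for $\|y\|\ge2r$, and we extend it by the identity outside the tube.

The second component in Eq. (9) is a diffeomorphism in $y$, whose Jacobian has singular values in $[\tau,5]$. When $r$ is small, the derivative of the first component with respect to $s$ lies in $[1/2,2]$. For each $y$, that component is therefore a diffeomorphism of the circle. Its gradient with respect to $y$ is bounded by an absolute constant, because $\|a\|\le1$ and $Lr\le1$.

It follows that $\Phi$ is a diffeomorphism. Its Jacobian is block triangular, with

$$\|D\Phi\|\le C,\qquad\|(D\Phi)^{-1}\|\le C/\tau,$$

for an absolute constant $C$. For small $r$, returning to Euclidean coordinates changes these bounds by at most a factor of 2. Also, $\Phi$ fixes $\mathcal O$ and moves every point by $O(r)$. This proves parts (a) and (d).

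It remains to compute the dynamics for $\|y\|\le r/2$. There, the first component of $\Phi$ differs from $s$ by at most $2\|y\|$, and its differential is

$$(1-a'(s)^Ty)\,ds-(a(s)+Ly)^Tdy.$$

The differential of the second component is $\tau\,dy$. Since $wa=\tau b$, the pullback of $\omega$ by $\Phi$ is

$$\big(w(s)+O(\|y\|)\big)ds+\big(-Lw(s)y+O(\|y\|)\big)^Tdy.$$

The implied constants do not depend on $L$ or $r$, because $L\|y\|\le1$. The vector field $F$ is obtained from this bounded form by applying the inverse metric, which is $I+O(\|y\|)$. Thus, Eq. (3) becomes

$$\dot s=w(s)+O(\|y\|),\qquad\dot y=-Lw(s)y+O(\|y\|).$$

We have $\min_sw(s)>0$. If we first choose $L$ large and then $r$ small, $\mathcal O$ is a periodic orbit, and $\|y\|$ decays exponentially near it. This proves part (b). Part (c) follows from Lemma 6. □

## C Proof of Proposition 3

Let $\Delta(\mu)=\sum_i(1-\max_u\mu_u(i))$, which vanishes exactly at the pure policies. Every derivative $\partial\mu_u(i)/\partial x_{ju'}$ has magnitude at most $\Delta(\mu)$. Since $\sigma$ is smooth on $[0,1]\times\mathcal M$, its norm in the coordinates $x$ satisfies

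$$\|\sigma\|\le C\Delta(\mu),\tag{10}$$

uniformly in $\alpha$.

We now bound $\|d\lambda\|$ from below. Let $A^1_{iu}$ be the advantage for $\alpha=1$. It equals $g_i(u)-\lambda+p_i(u)^Tv-v_i$. Averaging over the steady state of another policy $\mu'$, we obtain

$$\lambda(\mu')-\lambda(\mu)=\sum_i\pi_i(\mu')\sum_u\mu'_u(i)A^1_{iu}(\mu).\tag{11}$$

Let $G(\mu)=\sum_{i,u}\mu_u(i)|A^1_{iu}(\mu)|$. If $G(\mu)=0$, Eq. (11) shows that all pure policies that use only actions in the support of $\mu$ have the same average reward. By Assumption 2(c), $\mu$ must be pure.

At a pure policy, Eq. (11) and Assumption 2(c) show that $A^1_{iu}\ne0$ for every unused action. Hence, $G\ge c\Delta$ near each pure policy. By compactness, the same inequality holds on all of $\mathcal M$, for some $c>0$.

For $u<M$, we have $\partial\lambda/\partial x_{iu}=\pi_i\mu_u(i)A^1_{iu}$. The corresponding expression for $u=M$ is the negative of the sum of the others. Since $\pi_i$ is bounded away from zero, $\|d\lambda\|$ is at least a constant times $G$. Together with Eqs. (5) and (10), this gives

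$$\|\omega-d\lambda\|\le C_0(1-\alpha)\|d\lambda\|\qquad\text{on }\Re^n,$$

where $C_0$ depends only on the process. Multiplying by $D\Phi^T$, we obtain

$$\|F(\theta)-\nabla\lambda(\theta)\|\le C_0(1-\alpha)\,\kappa(\Phi)\,\|\nabla\lambda(\theta)\|.$$

With $c_0=1/(2C_0)$, it follows that $\nabla\lambda^TF\ge\|\nabla\lambda\|^2/2$.

We apply Lemma 5 with $\phi(\theta)=\lambda(\theta)$. Since $\lambda$ is bounded, $\lambda(\theta_k)$ converges and

$$\sum_k\gamma_k\|\nabla\lambda(\theta_k)\|^2<\infty,$$

with probability 1. In particular, $\liminf_k\|\nabla\lambda(\theta_k)\|=0$. The gradient changes by at most $C\gamma_k$ in one step. For any $a>0$, every sufficiently late passage of its norm from below $a$ to above $2a$ therefore adds a fixed positive amount to the series. There can only be finitely many such passages, and so $\nabla\lambda(\theta_k)\to0$. □

## D Proof of Proposition 4

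Under a pure policy, the advantage of an unused action is a rational function of $\alpha$. We saw in Appendix C that it is nonzero at $\alpha=1$. After excluding finitely many values of $\alpha$, we can assume that all such advantages are nonzero.

### D.1 Choice of Four Actions

Restrict the actions at $i_\circ$ to $U_\circ$, and let $u^+$ be the action used there by a discount optimal pure policy of the restricted problem. Remove $u^+$ as well, and let $\mu^0$ be a discount optimal pure policy of the remaining problem.

Under $\mu^0$, every unused action of the remaining problem has a negative advantage. The advantage of $u^+$ is positive, since otherwise $\mu^0$ would be the unique optimal policy of the first restricted problem.

Apply Lemma 2 at $\mu^0$, and choose a state $j$ with $\beta_j\ne\beta_{i_\circ}$. We keep the actions used by $\mu^0$ and four others: the two unused actions of $U_\circ$ at $i_\circ$, and two unused actions at $j$. For now, all remaining actions have probability zero.

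Let $m_1,\ldots,m_4$ be the odds of these four actions, relative to the action used by $\mu^0$ at the same state. These are smooth coordinates, near $\mu^0$, on the corresponding face of $\mathcal M$. On this face, write

$$\omega=\sum_{l=1}^4a_l(m)\,dm_l.$$

Each $a_l(0)$ has the sign of the corresponding advantage. We number the actions so that these signs are $(-,-,+,-)$.

On the face, we have $\omega=\omega_{i_\circ}+\omega_j$, and both terms are nonzero at $m=0$. The direction provided by Lemma 2 is tangent to the face and lies in the kernel of $\omega$. Inserting it into $d\omega$ gives $(1-\alpha)(\beta_{i_\circ}\omega_{i_\circ}+\beta_j\omega_j)$, which is not a multiple of $\omega$. Hence, $\omega\wedge d\omega\ne0$ at $m=0$.

We now choose the first feature, a vector $\xi\in\Re^4$ with $\xi_1<0<\xi_2<\xi_3<\xi_4$. As $\xi$ varies, the form $\omega'=\sum_la_l(0)\xi_l\,dm_l$ ranges over an open set. We can therefore arrange that

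$$\omega\wedge\omega'\wedge d\omega\ne0\qquad\text{at }m=0.\tag{12}$$

### D.2 Choice of the Offset and of the Second Feature

We regard $\xi$ as a constant direction in the coordinates $x_l=\log m_l$, and let

$$f=\omega(\xi)=\sum_la_l(m)\,\xi_lm_l.$$

Put $m=\rho y$, where $\rho$ is a scalar. The functions $\rho^{-1}\partial_\xi^kf$ extend smoothly to $\rho=0$, where they equal $\sum_la_l(0)y_l\xi_l^{k+1}$. Consider the equations

$$\rho^{-1}\big(f,\ \partial_\xi f,\ \partial_\xi^2f,\ \partial_\xi^3f\big)=(0,\nu,0,-6).\tag{13}$$

For $\rho=\nu=0$, this is a nonsingular Vandermonde system in $y$, with solution

$$a_l(0)\,\xi_l\,y_l=-6\Big/\prod_{l'\ne l}(\xi_l-\xi_{l'}).$$

The right-hand sides have signs $(+,-,+,-)$, as do the numbers $a_l(0)\xi_l$. Thus, $y>0$. By the implicit function theorem, Eq. (13) has a smooth positive solution $y(\rho,\nu)$ for small $\rho$ and $\nu$.

We claim that the three forms $\omega$, $df$, and $d\omega(\xi,\cdot)$ are linearly independent at $m=\rho\,y(\rho,0)$, when $\rho>0$ is small. In the coordinates $m$, the direction $\xi$ equals $\rho w$, where $w_l=\xi_ly_l$. As $\rho\to0$, the forms $\omega$, $df$, and $\rho^{-1}d\omega(\xi,\cdot)$ converge to $\omega$, $\omega'$, and $d\omega(w,\cdot)$, evaluated at $m=0$.

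In this limit, the first two equations in (13) give $\omega(w)=\omega'(w)=0$. The exterior product of the three limiting forms is therefore obtained by inserting $w\ne0$ into the volume form (12). It is nonzero, which proves the claim.

Fix such a $\rho$, and let $x^\nu$ have components $\log(\rho\,y_l(\rho,\nu))$. By the claim, for small $\nu\ge0$ we can choose a vector $\zeta^\nu$, continuous in $\nu$, such that at $x^\nu$

$$\omega(\zeta^\nu)=0,\qquad df(\zeta^\nu)=-\rho,\qquad d\omega(\xi,\zeta^\nu)=2\rho.$$

We regard $\zeta^\nu$ as a constant direction in the coordinates $x$. The last two conditions then give $\partial_\xi\omega(\zeta^\nu)=\rho$. Using Eq. (13), we obtain the following expansions at the point $x^\nu+s\xi+t\zeta^\nu$, uniformly in small $\nu$:

$$
\begin{aligned}
\rho^{-1}\omega(\xi)&=\nu s-s^3-t+O(s^4+|st|+t^2),\\
\rho^{-1}\omega(\zeta^\nu)&=s+O(s^2+|t|).
\end{aligned}\tag{14}
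$$

### D.3 The Limit Cycle

For $\nu>0$, consider the policies

$$x=x^\nu+\theta_1\xi+\nu\theta_2\zeta^\nu.$$

This map is injective, because $d\omega(\xi,\zeta^\nu)\ne0$. Equation (3) reads $\dot\theta_1=\omega(\xi)$ and $\dot\theta_2=\nu\,\omega(\zeta^\nu)$. We substitute $\theta=\sqrt\nu\,(X,Y)$ and multiply time by $\rho\nu$. By Eq. (14),

$$\dot X=X-X^3-Y+O(\sqrt\nu),\qquad\dot Y=X+O(\sqrt\nu).$$

The errors are rescaled Taylor remainders of smooth functions. They are $O(\sqrt\nu)$ on bounded sets, together with their first derivatives.

The limiting system is van der Pol's equation, which has a hyperbolic attracting periodic orbit. Such an orbit persists under small $C^1$ perturbations [Chi06]. It is therefore present for some $\nu>0$, which we fix.

Finally, give each omitted action the same small positive odds, independent of $\theta$. The vector field depends smoothly on these odds, including at zero, so the orbit persists again. The policy is now strictly positive. Its coordinates in $\Re^n$ are differences of log odds, and thus define an injective affine map $\Phi$. Lemma 6 completes the proof. □
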